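# Reversal of exploitation between memory-one and reactive learners in the prisoner's dilemma game

Claude

*Autonomous unpublished manuscript*

## Abstract

Whether knowing more helps or harms an individual in a lasting relationship is a basic question about social learning. Fujimoto and Kaneko studied a memory-one player and a reactive player who both learn the prisoner's dilemma by coupled replicator dynamics. From simulations they concluded that only the reactive player, who has less information, exploits the other when the payoffs are submodular ($T+S>R+P$), and that nobody exploits otherwise. Here we ask whether the payoff matrix can reverse this direction. We call a trajectory a *reversal* if the strategies converge and the memory-one player eventually keeps a payoff lead bounded away from zero. For submodular payoffs, we prove that reversals arise from a set of initial strategies of positive measure if and only if
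$$\sqrt{T-S}>\sqrt{T-R}+\sqrt{2(P-S)}.$$
The standard payoffs $(T,R,P,S)=(5,3,1,0)$ fail this test, while $(9,7,1,0)$ passes it. We also prove that reversals arise from an open set of initial strategies in every additive game, including the donation game, and in an open set of supermodular games. Trajectories whose strategies do not converge are not classified.

## 1 Introduction

Unequal relationships can persist even when both sides keep adjusting their behavior in their own interest. When the two sides differ in ability, it is tempting to explain the inequality by that difference alone. This raises a question: does the difference in information decide who exploits whom, or do the stakes decide it?

The iterated prisoner's dilemma makes the question precise. In each round, two players cooperate (C) or defect (D). The outcomes CC, CD, DC and DD, with one's own action first, pay $R$, $S$, $T$ and $P$, where $T>R>P>S$. A memory-one player conditions on the whole previous outcome. A reactive player conditions only on the opponent's previous action.

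Press and Dyson [3] showed that a player committed to a suitable memory-one strategy can extort an adapting opponent. Fujimoto and Kaneko showed that exploitation also emerges without commitment, between two reactive learners [2]. They then matched a memory-one learner against a reactive one [1]. With the standard payoffs they found Lotka–Volterra cycles in which the reactive player is ahead, and never the opposite. They stated that this one-sidedness holds for submodular payoffs and that exploitation disappears for other payoffs [1, §5.2].

Later studies have compared these classes under other dynamics in the donation game [4] and have treated populations of reactive gradient learners [5]. A folk theorem for learning [6] gives local convergence to strict equilibria, whereas the states found below require both players to randomize. In zero-sum games, memory asymmetry is known to damp learning cycles [7, 8]. To our knowledge, the dependence of the direction of exploitation in [1] on the payoffs has not been determined.

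We set up the dynamics in §2. In §3 we state the threshold for submodular games and construct stable exploitation by the memory-one player above it. In §4 we show that almost no trajectory is a reversal at or below the threshold. In §5 we turn to other strategy classes and to games that are not submodular. Two technical proofs are in the Supplementary Material.

## 2 Formulation of the game and of learning

### 2.1 Classes, strategies and reversal

Player X is memory-one and cooperates with probabilities $x_1,x_2,x_3,x_4$ after CC, CD, DC, DD. Player Y is reactive and cooperates with probability $p$ after X's C and $q$ after X's D. Let $u$ and $v$ be their stationary payoffs. The learning dynamics of [1], without the numerical cutoff used there, are
$$\dot x_i=x_i(1-x_i)\,\partial_{x_i}u,\qquad \dot p=p(1-p)\,\partial_pv,\qquad \dot q=q(1-q)\,\partial_qv. \tag{1}$$

The **reversal set** $\mathcal R\subset(0,1)^6$ consists of the initial states whose solution exists for all $t\ge0$, converges in $[0,1]^6$, and satisfies $\liminf_{t\to\infty}(u-v)>0$.

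We write
$$g=T-P,\quad \tau=T-R,\quad \ell=P-S,\quad \kappa=\tau-\ell,$$
$$r=p-q,\quad s=1-p,\quad d_C=x_1-x_2,\quad d_D=x_3-x_4.$$
The game is submodular if $\kappa>0$, additive if $\kappa=0$, and supermodular if $\kappa<0$.

### 2.2 Analysis of the repeated game by runs

Put $a_p=px_1+(1-p)x_2$ and $b_p=px_3+(1-p)x_4$, and define $a_q,b_q$ in the same way. X's last two actions form a Markov chain. X cooperates with probability $a_q$ after the first C of a run and $a_p$ after a later C. The corresponding probabilities in a run of D are $b_p$ and $b_q$. Define
$$\alpha=1-a_p,\quad \beta=b_q,\quad m=\frac{a_q}{\alpha},\quad n=\frac{1-b_p}{\beta},\quad w=\frac1{m+n+2}.$$
Runs of C and D have mean lengths $1+m$ and $1+n$. Hence X cooperates with frequency $c=(1+m)w$, and
$$w=\frac{c\,\alpha}{1-rd_C}=\frac{(1-c)\beta}{1-rd_D},\qquad u-v=(T-S)\big[(1-c)q-cs\big]. \tag{2}$$

Constant cooperation, constant defection and alternation would give X the payoffs
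$$u_C=pR+(1-p)S,\qquad u_D=qT+(1-q)P,$$
$$u_A=\tfrac12\big[qR+(1-q)S+pT+(1-p)P\big].$$
Comparing these three replies is classical [9, 10]. Define $v_C,v_D,v_A$ by exchanging $T$ and $S$. Averaging over one run of each kind gives
$$u=w(mu_C+nu_D+2u_A)=cu_C+(1-c)u_D+\kappa rw, \tag{3}$$
and the same formula holds for $v$. Direct calculation gives
$$\begin{gathered}2(u_A-u_D)=gr-(\ell+\kappa q),\qquad 2(u_A-u_C)=(\ell+\kappa p)-(R-S)r,\\ 2u_A-u_C-u_D=\kappa r.\end{gathered} \tag{4}$$
Both $\ell+\kappa q$ and $\ell+\kappa p$ are positive, since they lie between $\ell$ and $\tau$.

The payoffs are polynomials divided by
$$Z=\alpha\beta/w=\beta a_q+\alpha(1-b_p)+2\alpha\beta.$$
We call a state in $[0,1]^6$ *regular* if $Z>0$. Eq. (1) is smooth in a full neighborhood in $\mathbb R^6$ of every regular state.

### 2.3 Calculation of the learning dynamics

Assume $\alpha,\beta>0$, and set $\psi=w(u_C-u)/\alpha$ and $\chi=w(u-u_D)/\beta$. Differentiating Eq. (3) gives
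$$\begin{aligned}\partial_{x_1}u&=(q+pm)\psi,&\partial_{x_2}u&=(1-q+sm)\psi,\\ \partial_{x_3}u&=(p+qn)\chi,&\partial_{x_4}u&=(s+(1-q)n)\chi,\\ \partial_pv&=w(m\Delta_C+\Delta_D),&\partial_qv&=w(\Delta_C+n\Delta_D),\end{aligned} \tag{5}$$
where
$$\begin{aligned}\Delta_C&=-\tau+\frac{(v_C-v)d_C}{\alpha}=\frac{(1-x_2)(R-v)-(1-x_1)(T-v)}{\alpha},\\ \Delta_D&=-\ell+\frac{(v-v_D)d_D}{\beta}=\frac{x_3(v-P)-x_4(v-S)}{\beta}.\end{aligned} \tag{6}$$

Where $\partial_qv=0$, the second forms in Eq. (6) give $\partial_q\Delta_C=0$ and $\partial_q(n\Delta_D)=-2n\Delta_Dd_D/\beta$. At such a point, therefore,
$$\partial_q^2v=2w\,d_D\Delta_C/\beta. \tag{7}$$
Eqs. (1) and (5) also yield
$$\frac{d}{dt}\log(x_1x_2)=\psi,\qquad \frac d{dt}\log(x_3x_4)=n\chi,\qquad \frac d{dt}\log\big((1-x_3)(1-x_4)\big)=-\chi. \tag{8}$$

We use the following standard result [13, Ch. 5].

**Reduction theorem.** *Suppose a rest point of a smooth vector field has no eigenvalue with positive real part. Let $\mathcal M$ be a smooth, locally invariant manifold through it, tangent to the center subspace. Then there are local $C^1$ coordinates in which $\mathcal M$ is a coordinate plane, the projection onto $\mathcal M$ maps solutions to solutions, and the remaining coordinates contract exponentially.*

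## 3 Exploitation by the memory-one class

### 3.1 An example and the threshold

Take $(T,R,P,S)=(9,7,1,0)$ and
$$x=\left(0,0,\tfrac9{37},0\right),\qquad (p,q)=\left(1,\tfrac79\right).$$
X never cooperates twice in a row, but occasionally rewards Y for cooperating while X defects. Y returns every C and forgives most defections. The payoffs are $u=65/9\approx7.22$ and $v=25/18\approx1.39$, so X earns more than under mutual cooperation. We will see that this state is stable under mutual learning.

The general statement uses $q_E=(g-\ell)/(g+\kappa)$.

**Theorem 1.** *Let the game be submodular, and consider the condition*
$$\sqrt{T-S}>\sqrt{T-R}+\sqrt{2(P-S)}. \tag{9}$$

*(a) If Eq. (9) holds, $\mathcal R$ contains a nonempty open set on which $u\to P+gq_E>R$.*

*(b) If Eq. (9) fails, $\mathcal R$ has Lebesgue measure zero.*

In the family $(T,T-2,1,0)$, the condition reads $T>8$. The standard game has $T=5$, and our example has $T=9$.

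### 3.2 Stability of the exploitative state

**Lemma 1.** *Consider a regular state with $p=1$ and $q=q_0\in(0,1)$. Divide the $x_i$ into pinned variables, which satisfy $x_i=0$ and $\partial_{x_i}u<0$, and a vector $x_F$ of free variables. On the face where $p=1$ and the pinned variables vanish, suppose that $\dot x_F=(q_0-q)V$ with $V$ smooth. Suppose also that the state satisfies*
$$\partial_pv>0,\qquad \partial_qv=0,\qquad \partial_q^2v<0,\qquad V\cdot\nabla_{x_F}\partial_qv>0.$$
*Then it is Lyapunov stable, and every nearby solution converges to a rest point of that face with $q=q_0$.*

*Proof.* The eigenvalues transverse to the face are $-\partial_pv$ and the pinned derivatives $\partial_{x_i}u$. All are negative. With $j$ free variables, the characteristic polynomial on the face is
$$\zeta^{j-1}\Big(\zeta^2-q_0(1-q_0)(\partial_q^2v)\,\zeta+q_0(1-q_0)\,V\cdot\nabla_{x_F}\partial_qv\Big).$$
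Both roots of the quadratic have negative real part. The equations $q=q_0$ and $\partial_qv=0$ define a $(j-1)$-dimensional manifold of rest points in the face. It is therefore tangent to the center subspace, and the reduction theorem applies. ∎

*Proof of Theorem 1(a).* On the face $x_1=x_2=0$, $p=1$, we have $m=0$ and $\Delta_C=-\tau$. Eqs. (3) and (4) give
$$\chi=\frac{w^2(g+\kappa)}{\beta}\,(q_E-q). \tag{10}$$
At $q=q_E$ we find $2(v_A-v_D)=g-\ell+(2\ell-\tau)q=(T-S)q$. Put $\theta=qd_D/\beta=1-x_4/\beta$. Then $\Delta_D=-\ell+w(T-S)\theta$, and for $n>0$,
$$\partial_qv=w^2n\big[(T-S)\theta-\Gamma(n)\big],\qquad \Gamma(n)=(n+2)\Big(\ell+\frac\tau n\Big). \tag{11}$$
The function $\Gamma$ is strictly convex and tends to infinity at both ends of $(0,\infty)$. Its minimum is $(\sqrt\tau+\sqrt{2\ell})^2$. Thus Eq. (9) says exactly that $T-S>\min\Gamma$. It also implies $g>\ell$, so $0<q_E<1$.

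Let $n$ be the larger root of $\Gamma(n)=T-S$, so that $\Gamma'(n)>0$. Take the state
$$x=\Big(0,0,\frac1{1+nq_E},0\Big),\qquad (p,q)=(1,q_E). \tag{12}$$
It has this value of $n$ and has $\theta=1$, so $\partial_qv=0$. We check the other conditions of Lemma 1 with $x_3,x_4$ free.

- We have $u=u_A=u_D=u_C+\kappa r$. Hence $\psi<0$, and $x_1,x_2$ are pinned.
- We have $\partial_pv=w\Delta_D=w\tau/n>0$.
- Eq. (7) gives $\partial_q^2v<0$, because $d_D>0>\Delta_C$.
- By Eq. (10), $V=(V_3,0)$ with $V_3>0$. Moving along $V$ keeps $\theta=1$ and lowers $n$. Since $\Gamma'(n)>0$, Eq. (11) gives $V\cdot\nabla\partial_qv>0$.

Nearby solutions therefore converge to nearby states of the face with $q=q_E$. At these states $u=P+gq_E=R+\kappa(1-q_E)>R$, and $u>v$ by Eq. (2). ∎

The example of §3.1 is Eq. (12) with $n=4$. The payoff gap at Eq. (12) is $(T-S)\,q_E\,(n+1)/(n+2)$. As $\tau$ and $\ell$ become small relative to $T-S$, it approaches the largest possible gap, $T-S$.

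## 4 Absence of reversal below the threshold

### 4.1 Analysis of the limit states

Let $\kappa>0$ and consider a trajectory starting in $\mathcal R$. By Eq. (2), both $q$ and $1-c$ eventually stay bounded away from zero.

**Lemma 2.** *The limit of the trajectory is regular.*

The proof is in §S1. Now define $q_M=1-\tau/(R-S)$, one of the classical bounds on the generosity of tit-for-tat [11].

**Lemma 3.** *The limit has $\alpha,\beta>0$, $p=1$ and $0<q<1$. It is of one of two types.*

- *Type E: $x_1=x_2=0$, $q=q_E$, $n>0$ and $(T-S)\theta=\Gamma(n)$.*
- *Type M: $x_3=1$, $q=q_M$, $\Delta_C=0\le\Delta_D$, $x_2<x_1<1$ and $x_4<1$.*

*Proof.* All quantities are evaluated at the limit. By Eq. (1), a variable with a positive payoff derivative must equal 1, and one with a negative derivative must equal 0.

**Step 1.** If $\alpha=0$, then $Z=\beta a_q$ and $c=1$, which is excluded.

Suppose $\beta=0$. Near the limit, $v=v_D+\beta J$ with $J=[a_q(v_C-v_D)+2\alpha(v_A-v_D)]/Z$. Thus $\partial_qv=-\ell+d_DJ$. Since $q>0$, we have $x_3=0$, and either $x_4=0$ or $q=1$. In the first case $d_D=0$. In the second, $d_D\le0$ and $v_D=S$, so $J\ge0$. Both cases give $\partial_qv<0$, which contradicts $q>0$.

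**Step 2.** We apply Eq. (5) to X.

- If $u_C>u$, then $x_1=1$ and $m>0$. This forces $s(1-x_2)=0$, so $\alpha=0$, which is impossible.
- If $u_C<u$, then $x_1=(1-q)x_2=0$, so $m=0$.
- If $u_D>u$, then $b_p=0$ and $n>0$. This forces $\beta=0$, which is impossible.
- If $u_D<u$, then $b_p=1$, so $n=0$.

Eq. (3) now gives $u=u_A\ge\max(u_C,u_D)$. The first identity in Eq. (4) gives $r>0$, so $0<q<1$. Since $2u-u_C-u_D=\kappa r>0$, we have $mn=0$.

**Step 3.** Because $q$ is interior, $\Delta_C+n\Delta_D=0$. Hence $\partial_pv=w(1-mn)\Delta_D=w\Delta_D$. It follows that $\Delta_D\ge0$, with equality unless $p=1$.

If $m=0$, then $x_1=x_2=0$ and $n\Delta_D=\tau$. Thus $n>0$, $p=1$ and $u_A=u_D$. By Eqs. (4) and (11), this is type E.

If $m>0$, then $n=0$, $\Delta_C=0$ and $u_A=u_C$. From $b_p=1$ we get $x_3=1$. We have $x_4<1$, since otherwise $\Delta_D=-\ell$. Hence $p=1$, $q=q_M$ and $x_1=1-\alpha<1$. Finally, $v<u=R=v_C$, so $\Delta_C=0$ gives $d_C>0$. This is type M. ∎

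### 4.2 Mechanism of one-sidedness: oscillation drives a ratchet

Type M is the main obstacle, because such rest points exist even in the standard game. There, $x=(4/5,0,1,0)$ and $(p,q)=(1,1/3)$ give $u=3$ and $v=5/2$.

On the face $p=x_3=1$, put $\omega=w^2/\alpha$ and $L=(T-S)x_1-(R-S)x_2-2\tau$. Eqs. (3)–(6) reduce to
$$\begin{gathered}\dot x_1=x_1\big(q+(1-q)x_2\big)\psi,\qquad \dot x_2=(1-q)x_2(1-x_2)\psi,\qquad \dot x_4=0,\\ \dot q=\omega q(1-q)L,\qquad \psi=\omega(R-S)(q_M-q).\end{gathered} \tag{13}$$
At $q=q_M$ and $L=0$, we have $(T-S)x_1\ge2\tau$ and $(R-S)(1-q)=\tau$. The coefficient of $\psi$ in $\dot L$ therefore satisfies
$$(T-S)x_1\big(q+(1-q)x_2\big)-\tau x_2(1-x_2)>0. \tag{14}$$
So the spectrum on this face consists of two zeros and a purely imaginary pair.

For $x_2=0$, Eq. (13) is the mirror image, under exchange of C and D, of the Lotka–Volterra oscillation in [1]. In the mirror image X is the exploiter. Linear stability does not explain why learning misses it.

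The explanation is a drift of second order in the oscillation. Define
$$W_C=\log\frac{x_2}{1-x_2}-(1-q_M)\log(x_1x_2),\qquad W_D=\log\frac{x_4}{1-x_4}-(1-q_E)\log(x_3x_4).$$
Eqs. (5) and (8) give the exact identities
$$\dot W_C=(q_M-q+sm)\,\psi,\qquad \dot W_D=\big((q_E-q)n+s\big)\chi. \tag{15}$$
On the face of Eq. (13), $\dot W_C=\omega(R-S)(q-q_M)^2$. Every oscillation of Y thus moves X's strategy in one direction, like a ratchet. Fujimoto, Ariu and Abe [8] used a logarithmic function with a square as its derivative for a reactive player facing a memoryless one in zero-sum games. Eq. (15) is an analogue of their construction.

**Lemma 4.** *If a trajectory starting in $\mathcal R$ has a limit of type E, then Eq. (9) holds.*

*Proof.* At the limit, $\psi<0$ and $\partial_pv>0$. Hence $x_1$, $x_2$ and $s$ decay exponentially. By Eqs. (10) and (15), $\dot W_D$ is nonnegative up to an exponentially small error, so $W_D$ is bounded below.

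At the limit $\theta>0$, so $x_3>0$. Since
$$W_D=q_E\log x_4-\log(1-x_4)-(1-q_E)\log x_3,$$
the limit of $x_4$ is positive. Thus $\theta<1$ and $T-S>\Gamma(n)\ge\min\Gamma$. ∎

**Lemma 5.** *The points of $\mathcal R$ whose limit is of type M form a null set.*

*Proof.* **Step 1: the oscillation is square-integrable.** At the limit $\chi>0$, so $1-x_3$ decays exponentially. The logit of $x_4$ eventually grows at rate at least $s\chi$, and the limit of $x_4$ is below 1. Hence $E:=s+1-x_3$ is integrable in time.

By Eqs. (13) and (15), there is a constant $K$ such that eventually
$$\dot W_C\ge\frac{(q-q_M)^2}{K}-KE,\qquad \frac d{dt}\big[(q-q_M)L\big]\ge\frac{L^2}K-K(q-q_M)^2-KE.$$
The first inequality bounds $W_C$ below, so the limit of $x_2$ is positive. Then $W_C$ converges, and $(q-q_M)^2$ is integrable. The second inequality shows that $L^2$ is integrable. Writing $I=(q-q_M)^2+L^2$, we obtain
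$$\int_0^\infty\big(I+|s|\big)\,dt<\infty. \tag{16}$$

**Step 2: reduction to a face.** Fix a state of type M with $x_2>0$. Its eigenvalues transverse to $x_3=1$ and to $p=1$ are $-\chi<0$ and $-w\Delta_D\le0$. The other four lie on the imaginary axis. We apply the reduction theorem with $\mathcal M=\{p=x_3=1\}$ if $\Delta_D>0$, and with $\mathcal M=\{x_3=1\}$ if $\Delta_D=0$.

A solution that stays near the state is exponentially close to its projection, so the projection inherits Eq. (16). Let $\Omega\subset\mathcal M$ be the set of points whose solutions stay in a small neighborhood of the state and satisfy Eq. (16).

It suffices to show that $\Omega$ is null in $\mathcal M$. Indeed, preimages of null sets under the $C^1$ projection and under the flow at integer times are null, and countably many neighborhoods cover all the limits in question.

**Step 3: a volume argument.** We adapt the classical conservation of volume in bimatrix replicator dynamics [12]. Eq. (13) preserves the measure
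$$\frac{dx_1\,dx_2\,dx_4\,dq}{\omega\,x_1x_2(1-x_2)\,q(1-q)},$$
because each component of the field, multiplied by this density, is independent of its own variable. The density is smooth and positive near our state.

If $\mathcal M=\{x_3=1\}$, discard the invariant null set $s=0$ and multiply the measure by $ds/|s|$. The divergence with respect to the resulting measure is $O(|s|)$. Moreover, $\log|s|$ changes at a bounded rate. If $\mathcal M=\{p=x_3=1\}$, the conditions on $s$ below are omitted.

Suppose $\Omega$ is not null. Choose $\Omega_0\subset\Omega$ of finite positive measure on which the integral in Eq. (16) and the initial value of $|\log|s||$ are uniformly bounded. The flow changes the measure of subsets of $\Omega_0$ by a factor bounded above and below, uniformly in time.

Let $\bar I(t)$ be the mean of $I(t)$ over $\Omega_0$. It is integrable, so $t_j\bar I(t_j)\to0$ along some sequence $t_j\to\infty$. By Markov's inequality, at time $t_j$ at least half of $\Omega_0$ is mapped into the part of the neighborhood where
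$$I\le2\bar I(t_j),\qquad |\log|s||\le Kt_j.$$
Since $q-q_M$ and $L$ are independent coordinates, this set has measure $O(t_j\bar I(t_j))$, which tends to zero. This is a contradiction. ∎

Lemmas 2–5 prove Theorem 1(b). They also show that above the threshold almost every reversal ends in a state of type E, where X earns more than $R$.

## 5 Generality of the reversal

### 5.1 Other classes of strategies

In the notation of [1], a class is a partition of the four outcomes. For example, 1234 is memory-one, 1212 is reactive, and 1232 merges only CD with DD. The payoff derivative of a merged variable is the sum of those of its parts.

**Corollary.** *Let the game be submodular and satisfy Eq. (9). Let X use any of the classes 1234, 1134, 1231, 1232, 1131, and let Y use 1212 or 1232. Then a nonempty open set of initial strategies converges to states with $u>R$ and $u>v$.*

*Proof.* These five classes keep DC separate, so they contain X's strategy in Eq. (12). At that state $\partial_{x_4}u=0$, so any merged variable containing $x_1$ or $x_2$ is pinned. The remaining checks in §3.2 use only motion in $x_3$.

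If Y uses 1232, then $p$ splits into two variables $y_1,y_3$. Against $x_1=x_2=0$, this has the same effect as $p=qy_1+(1-q)y_3$. Both variables therefore have positive payoff derivatives, and the proof of Lemma 1 applies with one more negative eigenvalue. ∎

In particular, 1234 can exploit 1232, and 1232 can exploit 1212. Both relations run opposite to the order found for the standard payoffs in [1, §5.1].

### 5.2 Other payoff matrices

**Theorem 2.** *In every additive prisoner's dilemma, $\mathcal R$ contains a nonempty open set.*

*Proof.* Here $q_M=(R-P)/g\in(0,1)$. On the face $p=1$, Eq. (3) gives $u=R+(1-c)g(q-q_M)$. Hence $\dot x=(q_M-q)V$ with $V$ smooth, and we treat all four $x_i$ as free.

Start from $p=x_3=1$, $x_4=0$, $q=q_M$ and $L=0$, with $x_1$ slightly below 1. Then $x_2$ is close to $q_M$, and $P<v<u=R$. Thus $\Delta_D=(v-P)/q>0$ and $\partial_pv>0$. Eq. (14) gives $V\cdot\nabla\partial_qv>0$.

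Now lower $x_3$ slightly. Since $\partial_{x_1}\partial_qv=\omega(T-S)\ne0$ at the starting state, we can adjust $x_1$ to keep $\partial_qv=0$. The strict inequalities above persist. At the new state $n>0$, so $\Delta_C=-n\Delta_D<0$. Eq. (7) gives $\partial_q^2v<0$, and Lemma 1 applies. ∎

In a supermodular game, no reversal has a regular limit. Indeed, Steps 1 and 2 of Lemma 3 give $r>0$ and $\kappa r\ge0$ without using the sign of $\kappa$. Nevertheless, reversals occur.

**Theorem 3.** *Every additive prisoner's dilemma with $2R<T+P$ has a neighborhood in payoff space such that, for each supermodular game in it, $\mathcal R$ contains a nonempty open set. On this set,*
$$x_1\to1,\quad x_3,x_4\to0,\quad p\to1,\quad q\to\frac{R-P}{T-P},\quad u\to R.$$

The proof is in §S2. As learning proceeds, play splits into ever longer spells of mutual cooperation and ever longer spells in which X defects against a partly forgiving Y. Both kinds of spell keep a share of the rounds that is bounded away from zero.

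## 6 Summary and discussion

We asked whether the difference in information fixes the direction of exploitation between two learners. It does not. In submodular games, reversals have positive measure exactly when Eq. (9) holds. They also arise from open sets in all additive games and in an open set of supermodular games. Theorem 1(b) agrees with the simulations of [1] for the standard payoffs, but neither of the general statements in [1, §5.2] holds for Eq. (1) over all payoff matrices.

The threshold reflects a trade-off in how often X rewards Y. When rewards are frequent, Y's forgiveness often coincides with a reward and costs $T-R$. When they are rare, Y pays $P-S$ many times for each reward. The function $\Gamma$ combines these costs, and Eq. (9) says that some frequency of reward makes forgiveness worth its price.

Three questions remain open. Theorem 1(b) does not exclude exploitation by X along trajectories whose strategies never converge. We have not estimated the sizes of the basins. Finally, Theorem 3 does not determine all supermodular games that admit reversal.

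# Supplementary Material

## S1 Proof of Lemma 2

Suppose that $Z=0$ at the limit.

**Step 1: the form of the limit.** If the limit has $r\le0$, Eq. (4) gives $u_C<u_A<u_D$ eventually. Then $\psi,\chi<0$, so all $x_i$ decrease and have limits below 1. This gives $Z\ge\alpha(1-b_p)>0$, a contradiction.

Hence $0<q<p$ at the limit. There, $\beta=0$ implies $Z=\alpha$, while $\alpha=0$ implies $Z\ge q\beta$. Since $\alpha\beta=0$, both vanish. Therefore
$$x_1\to1,\qquad x_3,x_4\to0,\qquad s(1-x_2)\to0,\qquad w\to0.$$

By Eq. (3), a negative limit of $u_C-u_D$ would make $x_1$ eventually decrease, and a positive limit would make $x_3$ eventually increase. So the limit is zero, and $U:=u_C-u\to0$.

Put $\Phi_C=-\log(x_1x_2)$ and $\Phi_D=-\log((1-x_3)(1-x_4))$. Eqs. (2), (3) and (8) give
$$\dot\Phi_C=-\frac{cU}{1-rd_C},\qquad \dot\Phi_D=\frac{cU+\kappa rw}{1-rd_D}. \tag{17}$$
Both denominators and $1-c$ stay bounded away from zero. By Eq. (2), the quantities $w$, $c\alpha$, $\beta$, $x_3+x_4$ and $\Phi_D$ are comparable up to constant factors. In particular, $\Delta_D$ is bounded.

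**Step 2: the case $x_2\to1$.** Let $h=(1-rd_D)/(1-rd_C)$. Then
$$\frac d{dt}(\Phi_C+h\Phi_D)=\frac{\kappa rw}{1-rd_C}+\dot h\,\Phi_D.$$

We claim that $\dot h\to0$. The derivatives $\dot x_1,\dot x_2$ share a sign, as do $\dot x_3,\dot x_4$, so Eq. (17) shows that all four tend to zero. Next, $\dot q$ is bounded because $w/\alpha$ is bounded. Also, $\dot p$ is bounded by Eq. (6), because $\alpha\ge ps(2-x_1-x_2)$. Since $d_C,d_D\to0$, the claim follows.

As $\Phi_D=O(w)$, the positive function $\Phi_C+h\Phi_D$ eventually increases. But it tends to zero, a contradiction.

**Step 3: the case $\lim x_2<1$.** Now $s\to0$ and $u\to R$, so $R-v$ eventually stays above a positive constant. By Eqs. (5) and (6), $-\dot s/s$ lies between two positive multiples of $c/\alpha$. Since $s\to0$, we have $\int c/\alpha\,dt=\infty$. The derivative of $\log(1-x_1)$ has absolute value at most $c|U|/\alpha=o(c/\alpha)$. Hence $s/(1-x_1)\to0$.

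Using $p(1-x_1)=\alpha-s(1-x_2)$, we obtain
$$\frac d{dt}\log x_1=\frac{1-x_1}\alpha(pc-rw)U=cU+o(cs/\alpha)+o(w).$$
Eq. (17) gives $\dot\Phi_D=cU+\kappa rw+o(w)$. Thus
$$\frac d{dt}\big(\Phi_D-\log x_1-s\big)=\kappa rw-\dot s+o(w)+o(cs/\alpha)>0$$
for large $t$. The function in parentheses is eventually positive and tends to zero, again a contradiction. ∎

## S2 Proof of Theorem 3

Rescale time so that $T-S=g+\ell=1$. Put
$$Q=(R-P)/g,\qquad \nu=1-2Q,\qquad k=-\kappa(1-Q).$$
Since $\kappa=g(2-Q)-1$, the pair $(Q,k)$ determines the dynamics. We must treat $Q$ near a given value in $(0,1/2)$ and small $k>0$. We use the method of averaging [14].

**Step 1: rescaling.** Define
$$\delta=\varepsilon^2=(1-x_1)+x_3+x_4,\qquad (z_1,z_3,z_4)=\frac{(1-x_1,x_3,x_4)}{\delta},\qquad q=Q+\varepsilon\eta.$$
Introduce $\xi,y$ by $\log z_3=Q\xi+y$ and $\log z_4=(1-Q)\xi-y$. We work where $\varepsilon$ is small, $x_2\le1/2$, $s\le\delta^2$, and $(\xi,y,\eta)$ lies in a compact set with $z_1>0$. Set
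$$A=qz_3+(1-q)z_4,\quad G=q+(1-q)x_2,\quad N=R-P+\ell q,\quad \Lambda=A(A+z_1/G).$$

We have $\beta=\delta A$. Up to factors $1+O(\delta)$, we also have
$$\alpha=\delta z_1,\qquad \frac wc=\frac{\delta z_1}G,\qquad \frac w{1-c}=\delta A,\qquad \frac c{1-c}=\frac{AG}{z_1}.$$
Moreover, $u_C-u_D=-g\varepsilon\eta+O(\delta^2)$ and $v=R-(1-c)N+O(\delta)$. Eq. (5) gives $\dot\delta=\kappa rw+O(\varepsilon^3)$.

Divide the vector field by $c(1-c)/A$, which lies between positive constants, and denote the new time derivative by a prime. Eqs. (5) and (6) show that both $(\log x_3)'/q$ and $(\log x_4)'/(1-q)$ equal $-g\eta/\varepsilon-kz_1/G+O(\varepsilon)$. They also give $q'=f+O(\delta)$, where
$$f=q(1-q)\Big[N\Big(z_3-z_4+\frac{A(1-x_2)}G\Big)-\ell\Big(A+\frac{z_1}G\Big)\Big].$$

From now on, subscripts $q,\xi,y$ denote partial derivatives, and all coefficients are evaluated at $q=Q$, where $N=Q$. We obtain
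$$\begin{aligned}\xi'&=-g\eta/\varepsilon+k(2\Lambda-z_1/G)+O(\varepsilon),\\ \eta'&=f/\varepsilon+(f_q+k\Lambda/2)\eta+O(\varepsilon),\\ y'&=-g\eta^2+\nu k\Lambda+O(\varepsilon),\end{aligned} \tag{18}$$
and, for some constant $K>0$,
$$(\log\delta)'=-k\Lambda+O(\varepsilon),\qquad x_2'=O(\varepsilon),\qquad (\log s)'\le-\frac1{K\delta}. \tag{19}$$

**Step 2: averaging.** At $x_2=0$, direct calculation gives
$$f=Q(1-Q)(\gamma_3z_3+\gamma_4z_4-\mu),\qquad f_q=2Q(1-Q)(z_3-z_4)-\frac f{1-Q}, \tag{20}$$
where
$$\mu=\ell/Q,\qquad \gamma_3=\mu+Q(1+g),\qquad \gamma_4=\mu+g(1-Q)-Q.$$
Put $\sigma=\gamma_3+\gamma_4=2\mu+g$ and $\rho=Q\gamma_3+(1-Q)\gamma_4$. At $k=0$,
$$g=\frac1{2-Q}<\frac23,\qquad \mu=\frac{1-Q}{Q(2-Q)}>\frac23,\qquad Q\sigma=1.$$

In particular, $\gamma_3,\gamma_4>0$, so $f_\xi>0$. The curve $f=0$ is therefore a graph $\xi=\xi_0(y)$. It contains the point $z_3=z_4=\mu/\sigma$, $z_1=g/\sigma>0$, whose $y$-coordinate we call $y_0$. Near this point, the graph persists for small $k$ and $x_2$.

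The terms of order $1/\varepsilon$ in Eq. (18) describe a fast oscillator with energy
$$H=\tfrac12g\eta^2+\Pi,\qquad \Pi=\int_{\xi_0(y)}^\xi f\,d\xi.$$
Along the full system,
$$H'=g\eta^2(f_q-\Pi_y)+k\big[\tfrac12g\eta^2\Lambda+f(2\Lambda-z_1/G)+\nu\Lambda\Pi_y\big]+O(\varepsilon).$$
The square bracket vanishes at the center of the oscillator.

Let $\langle\cdot\rangle$ denote the time average over a fast orbit. Because the center is nondegenerate, these averages are smooth in the parameters and in small $H\ge0$. Also, $\langle g\eta^2\rangle=H+O(H^2)$.

For a smooth function $F(\xi)$, the ratio $\langle g\eta^2F\rangle/\langle g\eta^2\rangle$ is the mean of $F$ over the area enclosed by the orbit. On that area, $f=\partial_\xi H$ has mean zero, and $(\xi-\xi_0)^2$ has mean $H/(2f_\xi)+O(H^2)$. Taylor expansion then gives
$$\frac{\langle g\eta^2F\rangle}{\langle g\eta^2\rangle}=\Big[F+\frac H4\,\partial_\xi\Big(\frac{F_\xi}{f_\xi}\Big)\Big]_{\xi_0}+O(H^2).$$

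The averaged system is therefore
$$\begin{aligned}y'&=-H+\nu k\Lambda(y)+O(H^2+kH),\\ H'&=\langle g\eta^2\rangle\big[B_0(y)+HB_1(y)+O(H^2+k)\big],\end{aligned} \tag{21}$$
with smooth remainders. Here $\Lambda$ and
$$B_0=f_q,\qquad B_1=\frac14\,\partial_\xi\frac{f_{q\xi}-f_y}{f_\xi}$$
are evaluated on $\xi=\xi_0(y)$.

**Step 3: the averaged system has a sink.** Set $x_2=0$, and evaluate coefficients at $k=0$ and $y=y_0$. Along the curve $f=0$,
$$\frac{d\log z_3}{dy}=\frac{\gamma_4}\rho,\qquad \frac{d\log z_4}{dy}=-\frac{\gamma_3}\rho.$$
Eq. (20) gives $B_0=0$ and $dB_0/dy>0$. Apply the implicit function theorem to the first line of Eq. (21) and the bracket in its second line. This gives a rest point with $y=y_0+O(k)$ and $H^*=\nu k\Lambda+O(k^2)>0$. Its Jacobian has
$$\det=H^*\frac{dB_0}{dy}+O(k^2)>0,\qquad \operatorname{tr}=H^*\Big(\frac{d\log\Lambda}{dy}+B_1\Big)+O(k^2).$$

On $f=0$ we have $\ell\Lambda=A\big(A+Q(z_3-z_4)\big)$. Since $Q\gamma_4-(1-Q)\gamma_3=-Q-\nu\mu$, it follows that
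$$\frac{d\log\Lambda}{dy}=\frac{2(-Q-\nu\mu)+Q\sigma}\rho=\frac{\nu(1-2\mu)}\rho.$$

Next, Eq. (20) gives
$$\frac{f_{q\xi}-f_y}{f_\xi}=\frac{(2Q-\gamma_3)z_3+(\gamma_4-2(1-Q))z_4}{Q\gamma_3z_3+(1-Q)\gamma_4z_4}-\frac1{1-Q}.$$
Using $\partial_\xi(z_3/z_4)=-\nu z_3/z_4$, we find
$$B_1=\frac{\nu\big(\gamma_3\gamma_4-2Q(1-Q)\sigma\big)}{4\rho^2}\le\frac{\nu\sigma^2}{16\rho^2}.$$
Furthermore, since $\sigma>4/3$,
$$\rho=\mu+g\big(Q^2+(1-Q)^2\big)-Q\nu\ \ge\ \frac\sigma2-\frac18\ \ge\ \frac{2\sigma}5.$$
Combining these estimates with $g<2/3<\mu$ gives
$$\frac{d\log\Lambda}{dy}+B_1\le\frac\nu\rho\Big(1-2\mu+\frac{5\sigma}{32}\Big)<\frac\nu\rho\Big(\frac{53}{48}-\frac{27}{16}\mu\Big)<0.$$
The rest point is thus a hyperbolic sink for all small $k>0$, locally uniformly in $Q$.

**Step 4: return to the full system.** Fix such a game. Choose a small ellipse around the sink, inside $H>0$, across whose boundary the averaged field points strictly inward. The same holds for $0\le x_2\le x_2^0$ if $x_2^0$ is small.

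The order-one part of $(y',H')$, minus its average, has zero mean on each fast orbit. It is therefore the derivative of a smooth function $\Theta$ along the field $(-g\eta,f)$ in the $(\xi,\eta)$-plane. Consequently, $(y,H)-\varepsilon\Theta$ obeys the averaged system up to an error $O(\varepsilon)$.

Start with $(y,H)$ near the sink, $x_2$ near $x_2^0/2$, $s<\delta^2$, and $\varepsilon$ sufficiently small. These conditions define a nonempty open subset of $(0,1)^6$. As long as the estimates apply, the corrected pair $(y,H)-\varepsilon\Theta$ cannot leave the ellipse. By Eq. (19), $\varepsilon$ decays exponentially, $x_2$ has total variation $O(\varepsilon(0))$, and $s/\delta^2$ decreases. The estimates therefore apply for all time.

The strategies converge as stated in the theorem, and $u\to R$ by Eq. (3). Finally, $c$ stays in a compact subset of $(0,1)$, so Eq. (2) gives $\liminf(u-v)>0$. ∎
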